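# Answering Conjunctive Queries over the Finite Models of OWL 2 EL Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjunctive query (CQ) answering over OWL 2 EL knowledge bases is PSpace-complete, and it is NP-complete if transitivity is the only kind of complex role inclusion. Both results admit infinite models, and their algorithms miss answers when the world is known to be finite. We determine the complexity of query answering over finite models, for OWL 2 EL with regular role inclusions and without datatypes, keys, and built-in roles. The problem is ExpSpace-complete, and it is hard already for CQs with one variable. Hence the finite semantics is unconditionally harder than the classical one. In contrast, if complex role inclusions are limited to transitivity, then the problem is NP-complete, whereas the techniques available for expressive logics take doubly exponential time. We also obtain tight bounds for fixed CQs (PSpace) and for data complexity (PTime). Finally, for conjunctive two-way regular path queries, the problem is PSpace-complete with transitivity only and ExpSpace-complete in general.

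## 1 Introduction

The description logics (DLs) of the $\mathcal{EL}$ family (Baader, Brandt, and Lutz 2005) are the basis of OWL 2 EL, the profile of the Web Ontology Language designed for large biomedical ontologies. A characteristic feature of the profile is complex role inclusions, which can state that *part-of* is transitive or that locations propagate along *part-of*. The complexity of answering conjunctive queries (CQs) over such knowledge bases (KBs) is well understood. Stefanoni et al. (2014) proved that it is PSpace-complete. Stefanoni and Motik (2015) proved that it drops to NP for $\mathcal{ELHO}^s$, the fragment whose only complex role inclusions are transitivity axioms.

These results regard a query as entailed if it holds in all models, finite or not. Many applications describe a finite world, however, including those that read an ontology as a set of database constraints. Transitive roles make the difference visible: if every object is part of an object, then in a finite world some object is part of itself. The classical algorithms miss such consequences because they evaluate the query in a forest-shaped model.

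Finite entailment has been studied for Horn DLs without transitive roles (Rosati 2008; Ibáñez-García, Lutz, and Schneider 2014). For several expressive DLs with transitive roles it is 2ExpTime-complete (Gogacz, Ibáñez-García, and Murlak 2018; Danielski and Kieroński 2019), and Gogacz et al. (2026) obtain this bound for $\mathcal S$ when only one concept must be finite. Closest to our work, Gutiérrez-Basulto et al. (2022) proved 2ExpTime-completeness for $\mathcal{ALC}$ and unions of one-way conjunctive regular path queries. After role inclusions are unfolded into automata, their result gives a triply exponential bound for OWL 2 EL without nominals and reflexivity. We know of no better published upper bounds for the $\mathcal{EL}$ family. In the results on expressive DLs just cited, finite and classical entailment have the same complexity, so one might expect the same of OWL 2 EL. Table 1 shows that this holds for transitivity, but fails for the profile as a whole.

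**Table 1: Complexity of CQ answering. All bounds are tight, and the last column is proved here.**

| Setting | All models | Finite models |
|---|---|---|
| $\mathcal{ELHO}^s$ | NP | **NP** |
| OWL 2 EL | PSpace | **ExpSpace** |
| OWL 2 EL, fixed query | PSpace | **PSpace** |
| OWL 2 EL, fixed query and TBox | PTime | **PTime** |

In Section 3 we present one algorithm that yields all upper bounds. Like the algorithm of Stefanoni and Motik, it materialises a datalog program and guesses a *skeleton* for the query. Their skeletons are forests, whereas ours consist of nested cycles. Our main technical result says that such a skeleton characterises finite entailment, although its number of edges is only linear in the query. The algorithm also handles conjunctive two-way regular path queries.

In Section 4 we prove matching lower bounds. In particular, we show that linearly many loops at a single variable can force one word to pass exponentially many tests, which gives ExpSpace-hardness. By the space hierarchy theorem, finite entailment in OWL 2 EL therefore has no polynomial-time reduction to classical entailment.

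Both parts use finite semigroup theory. We reduce finite entailment to the *inevitability* of labelled graphs, a notion due to Ash (1991) and Almeida (1999). For the class of all finite monoids, Henckell, Rhodes, and Steinberg (2010, Theorem 5.2) characterised the inevitable graphs with one vertex. Our skeleton theorem treats rooted graphs of any size, and our lower bound exploits their description of the one-vertex case.

The proofs of all numbered results are in the appendix.

## 2 Preliminaries

**OWL 2 EL.** A KB $\mathcal K$ consists of an ABox of assertions $A(a)$ and $R(a,b)$, and a TBox of axioms in the usual normal form of Table 2. Here $A$ and $A'$ are atomic concepts or $\top$, and $B$ may also be $\bot$. Reflexivity is written $\top\sqsubseteq\exists R.\mathsf{Self}$, and transitivity is written $R\circ R\sqsubseteq R$. We do not consider datatypes, keys, or the built-in top and bottom roles.

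**Table 2: Axioms in normal form**

| Type | Axiom | Type | Axiom |
|---|---|---|---|
| 1 | $A\sqcap A'\sqsubseteq B$ | 5 | $A\sqsubseteq\exists R.\mathsf{Self}$ |
| 2 | $A\sqsubseteq\{a\}$ | 6 | $\exists S.\mathsf{Self}\sqsubseteq B$ |
| 3 | $\exists R.A\sqsubseteq B$ | 7 | $R_1\circ\dots\circ R_n\sqsubseteq R$ |
| 4 | $A\sqsubseteq\exists R.A'$ | 8 | $\mathsf{range}(R,A)$ |

Let $\sqsubseteq^*$ be the reflexive and transitive closure of the role inclusions with $n=1$. Inclusions with $n\ge2$ are *complex*. Let $\mathsf{ran}(R)$ contain each $A$ for which the TBox has an axiom $\mathsf{range}(R',A)$ with $R\sqsubseteq^*R'$. We impose the three standard restrictions.

- The role $S$ in type 6 is *simple*: no $S'\sqsubseteq^*S$ is the right-hand side of a complex inclusion.
- Each axiom of type 7 satisfies $\mathsf{ran}(R)\subseteq\mathsf{ran}(R_n)$.
- The inclusions are *regular*. That is, after identifying $\sqsubseteq^*$-equivalent roles, there is a strict order on roles such that each inclusion other than $R\circ R\sqsubseteq R$ has only roles below $R$ on its left, except that $R$ may occur once in the first or the last position.

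A KB is in $\mathcal{ELHO}^s$ if all of its complex inclusions are transitivity axioms.

We eliminate type 8 as do Baader, Brandt, and Lutz (2008). We require the concepts in $\mathsf{ran}(R)$ of each $R$-successor introduced by an assertion or by an axiom of type 4 or 5, using fresh concepts for type 4. A model of the old KB extends to a model of the new one. Conversely, a model of the new KB becomes a model of the old one when each $R$ loses the pairs whose second element violates $\mathsf{ran}(R)$. Neither step changes the domain, so finite entailment of the positive queries below is preserved.

**Queries.** A *path query* is an existentially closed conjunction of atoms $A(x)$ and $\psi(x,x')$. The *terms* $x,x'$ are variables or individuals, and $\psi$ is a nondeterministic finite automaton (NFA) over roles and their inverses. Atom $\psi(x,x')$ holds if $\psi$ accepts the label of a path from $x$ to $x'$. In a *CQ*, each $\psi$ is a single role. Answer variables are handled by substituting individuals. We assume that $\mathcal K$ mentions an individual and all symbols of the query $q$. We write $\mathcal K\models_{\mathsf{fin}}q$ if $q$ holds in all finite models of $\mathcal K$.

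**Role Automata.** Let $L(R)$ be the set of role words that the inclusions rewrite to $R$. It is recognised by a pushdown automaton of polynomial size and stack height (Stefanoni et al. 2014). Hence it is recognised by an exponential NFA that can be produced in polynomial space. In $\mathcal{ELHO}^s$ a polynomial NFA suffices, since
$$L(R)=\{S\mid S\sqsubseteq^*R\}\ \cup\bigcup_{P\sqsubseteq^*R,\ P\text{ transitive}}\{S\mid S\sqsubseteq^*P\}^+ .\tag{1}$$
The NFA $\mathcal N_\psi$ is obtained from $\psi$ by substituting $L(R)$ for $R$, and the inverses of these words for $R^-$. Suppose that an interpretation arises by closing a set of *base edges* under the inclusions. Then $\psi(d,d')$ holds in it iff $\mathcal N_\psi$ accepts a path of base edges from $d$ to $d'$, where a backward step along an $R$-edge reads $R^-$.

**Machines.** A *machine* over a finite alphabet $\Gamma$ is a complete deterministic finite automaton with an initial state $s_0$ and no final states. We write $s\cdot w$ for the state reached from $s$ by $w$. Each machine has an *exponent*, that is, a number $N\ge3$ with $s\cdot w^Nw^N=s\cdot w^N$ for all $s$ and $w$. A morphism $h$ from $\Gamma^*$ onto a finite monoid *recognises* $L$ if $L=h^{-1}(h(L))$.

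## 3 Answering Queries over Finite Models

Throughout this section we fix a KB $\mathcal K$ and a path query $q$. We first illustrate that finiteness forces some cycles, but not others.

**Example 1.** Let the TBox contain $\top\sqsubseteq\exists R.\top$, $\top\sqsubseteq\exists S.\top$, $R\sqsubseteq T$, and $S\sqsubseteq T$, and let all three roles be transitive. Consider
$$q_1=\exists x,y.\ R(x,x)\wedge S(x,y)\wedge T(y,x),\qquad q_2=\exists x,y.\ R(x,y)\wedge S(y,x).$$
Neither query is classically entailed. A finite model becomes a machine over $\{R,S\}$ once we choose successors. If $N$ is its exponent, then $x=s_0\cdot(SR^N)^N$ and $y=x\cdot S$ match $q_1$. Note that the cycle for $R(x,x)$ is nested inside the cycle through $y$. In contrast, $q_2$ fails in the model whose four elements record the last role taken and the parity of the number of switches from $R$ to $S$.

### 3.1 Datalog Translation

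We use essentially the translation of Stefanoni and Motik (2015). Program $\mathsf D_{\mathcal K}$ contains the ABox, the fact $\top(a)$ for each individual $a$, the equality axioms, and the evident rules for types 1–3 and 7. It also contains the following rules, where $o_\alpha$ is a fresh constant and $\mathsf{Self}_R$ is a fresh concept.

- $A(x)\to R(x,o_\alpha)\wedge A'(o_\alpha)\wedge\top(o_\alpha)$ for each axiom $\alpha$ of type 4.
- $A(x)\to R(x,x)\wedge\mathsf{Self}_R(x)$ for each axiom of type 5.
- $\mathsf{Self}_S(x)\to B(x)$ for each axiom of type 6.
- $\mathsf{Self}_S(x)\to\mathsf{Self}_R(x)$ for each inclusion $S\sqsubseteq R$.
- $R(a,a)\to\mathsf{Self}_R(a)$ for each role $R$ and individual $a$.

Let $J$ be the least model of $\mathsf D_{\mathcal K}$, with equal constants merged. It is computable in polynomial time. Let $\Gamma$ be the set of elements $c$ with $\top(c)\in J$. An element is *named* if it equals an individual, and *auxiliary* otherwise. Evaluating $q$ in $J$ is unsound: in Example 1, $J$ satisfies $q_2$. We therefore unravel $J$.

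**Definition 2.** For $\alpha=(A\sqsubseteq\exists R.A')$ with $o_\alpha$ auxiliary, write $c\rightsquigarrow o_\alpha$ if $A(c)\in J$, and call $R$ the *role of* $o_\alpha$. A word $c_1\dots c_k$ over $\Gamma$ is *legal* if $c_i\rightsquigarrow c_{i+1}$ for all $i<k$. Let $W$ be the set of legal words that begin with a named letter, and let $W_c$ contain those that end in $c$.

The interpretation $\mathcal U$ has domain $W$. A word $w\in W_c$ satisfies the concepts that $c$ satisfies in $J$, and it has the following base edges:

- a *tree edge* $R(w,wo_\alpha)$ if $c\rightsquigarrow o_\alpha$ and $R$ is the role of $o_\alpha$;
- a *self-edge* $R(w,w)$ if $\mathsf{Self}_R(c)\in J$;
- a *jump* $R(w,b)$ if $b$ is named and $R(c,b)\in J$.

The roles of $\mathcal U$ are obtained by closing the base edges under the inclusions.

A *wedge* is a triple $(Y,X,X')$ of regular languages over $\Gamma$. It denotes the relation $\{(yu,yu')\mid y\in Y,\ u\in X,\ u'\in X'\}$.

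**Lemma 3.** *For each binary atom $\psi$, the relation $\psi^{\mathcal U}$ is a finite union of wedges. NFAs for these wedges can be computed in time polynomial in $\mathcal K$ and $\mathcal N_\psi$.*

We can now state our problem without reference to logic. For an edge $e$ of a directed multigraph, $e^-$ is its source and $e^+$ is its target.

**Definition 4.** A *pattern* is a finite directed multigraph with a root $r$ from which all vertices are reachable, and with a regular language $L_e$, given by an NFA, on each edge $e$. A machine *satisfies* the pattern if there are states $\pi(v)$ and words $u_e\in L_e$ with $\pi(r)=s_0$ and $\pi(e^-)\cdot u_e=\pi(e^+)$ for all $e$. The pattern is *inevitable* if every machine satisfies it.

A *pattern for $\mathcal K$ and $q$* has as vertices $r$, the terms of $q$, and a vertex $v_\psi$ for each binary atom of $q$. Its edges are as follows.

- For each term $x$, an edge $r\to x$ carries the words $w\in W$ that satisfy the unary atoms about $x$, with $w=x$ if $x$ is an individual.
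- For each atom $\psi(x,x')$, one wedge $(Y,X,X')$ from Lemma 3 is chosen. Its languages label edges $r\to v_\psi$, $v_\psi\to x$, and $v_\psi\to x'$, respectively.

**Proposition 5.** *$\mathcal K\models_{\mathsf{fin}}q$ iff $J$ contains a fact $\bot(c)$ or some pattern for $\mathcal K$ and $q$ is inevitable.*

### 3.2 The Query Answering Algorithm

In a forest, two paths that end at the same node overlap, so one is a suffix of the other. This underlies the fork rule of the classical algorithm, which goes on to reject cycles. Under the finite semantics, forks can still be eliminated, but cycles must be examined. As Example 1 shows, we can close a cycle in a given machine by traversing it many times. Some edges must then tolerate the extra rounds being appended to their labels.

We now make this precise. A *component* of a graph is a strongly connected component together with the edges inside it. An edge $e$ *enters* a component if the component contains $e^+$ but not $e^-$. Paths may be empty and may repeat edges.

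**Definition 6.** A graph is *nested* if each component is entered by at most one edge, and each component $C$ that has edges comes with a designated *closing edge* $f$ of $C$ such that $C-f$ is nested. The *cells* of a nested graph are its components and, recursively, the cells of the graphs $C-f$. The *guards* of a cell are its closing edge and the edge that enters it in the graph of which it is a component, where these exist.

This hierarchy resembles the one in the branching algorithm of Edmonds (1967). If each edge $e$ has a label $w_e$, we write $w_\beta$ for the label of a path $\beta$.

**Definition 7.** Let $\mathcal P$ be a pattern with $m$ edges, and let $h$ recognise all of its languages. An *$h$-skeleton* for $\mathcal P$ is a nested graph on the vertices of $\mathcal P$ with $m$ edges, each labelled by a word $w_e$, such that:

- **(S1)** $h(w_ew_\beta)=h(w_e)$ whenever $e$ guards a cell $C$ and $\beta$ is a closed path in $C$ at $e^+$;
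- **(S2)** each edge in the component of $r$ is labelled by the empty word $\varepsilon$;
- **(S3)** for each edge $e$ of $\mathcal P$, the skeleton has a path $\gamma_e$ from $e^-$ to $e^+$ whose label is in $L_e$.

**Theorem 8.** *Let $h$ recognise all languages of a pattern $\mathcal P$. Then $\mathcal P$ is inevitable iff it has an $h$-skeleton.*

Proposition 5 and Theorem 8 show that $\mathcal K\models_{\mathsf{fin}}q$ iff some computation of the following procedure returns true.

> **Algorithm 1:** $\mathsf{finEntails}(\mathcal K,q)$
>
> 1. Compute $J$, and **return** true if it contains a fact $\bot(c)$.
> 2. **Guess** a pattern $\mathcal P$ for $\mathcal K$ and $q$, and let $h$ recognise its languages.
> 3. **Guess** a nested graph with the same vertices and as many edges as $\mathcal P$.
> 4. **Guess** a value $h(w_e)\in h(\Gamma^*)$ for each of its edges.
> 5. **Return** true iff some words with these values satisfy (S1)–(S3).

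The cost depends on $h$. In general we use the transition monoid of the NFAs. For CQs over $\mathcal{ELHO}^s$, we use a monoid whose elements all have short representatives.

**Theorem 9.** *For an OWL 2 EL KB $\mathcal K$ and a path query $q$, one can decide $\mathcal K\models_{\mathsf{fin}}q$*

1. *in exponential space;*
2. *in polynomial space, if $\mathcal K$ is in $\mathcal{ELHO}^s$ or $q$ is a fixed CQ;*
3. *in nondeterministic polynomial time, if $\mathcal K$ is in $\mathcal{ELHO}^s$ and $q$ is a CQ; and*
4. *in polynomial time, if $q$ is fixed and either $\mathcal K$ is in $\mathcal{ELHO}^s$ or its TBox is fixed.*

## 4 Complex Role Inclusions and Lower Bounds

Under the classical semantics, exponential role automata do no harm, because an algorithm needs to follow only one run per query atom. Condition (S1) is more demanding. Suppose that an outer loop at a variable has label $w$, and that inner loops at the same variable have labels $w_1,\dots,w_n$. Then $w$ must remain accepted when any of the $2^n$ words $w_1^{b_1}\cdots w_n^{b_n}$ with $b_i\in\{0,1\}$ is appended to it. Role inclusions can read the appended word as an address and apply a different test for each address. We use these tests to check the columns of an exponentially wide tiling.

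**Theorem 10.** *Finite entailment is ExpSpace-hard for OWL 2 EL. This holds even if the TBox contains only regular role inclusions and axioms $\top\sqsubseteq\exists R.\top$, and the query has the form $\exists x.\bigwedge_iP_i(x,x)$.*

The other bounds of Theorem 9 are tight for more familiar reasons.

**Theorem 11.** *Finite entailment is*

1. *PSpace-hard for path queries over $\mathcal{ELHO}^s$ KBs, and for a fixed CQ over OWL 2 EL KBs;*
2. *NP-hard for CQs over $\mathcal{ELHO}^s$ KBs; and*
3. *PTime-hard for a fixed CQ and a fixed $\mathcal{EL}$ TBox.*

## 5 Outlook

The algorithm for $\mathcal{ELHO}^s$ uses essentially the same materialisation as the classical one, so it may be possible to implement it as a different filtering step. We have not evaluated this. We also leave open the exact complexity of fixed two-way path queries over OWL 2 EL, and whether skeletons extend to the setting in which only some concepts must be finite.

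## A Proof of Lemma 3

**Atoms without inverses.** For $c\in\Gamma$ and $w\in W_c$, define two languages.

- $D_c$ contains $u$ if $\mathcal N_\psi$ accepts a path of tree edges and self-edges from $w$ to $wu$.
- $E_c$ contains $w'$ if $\mathcal N_\psi$ accepts a path from $w$ to $w'$ that contains a jump.

The base edges leaving a word are determined by its last letter, so neither language depends on the choice of $w$. Thus $\psi^{\mathcal U}$ is the union of the wedges
$$(W_c,\{\varepsilon\},D_c)\quad\text{and}\quad(\{\varepsilon\},W_c,E_c)\qquad(c\in\Gamma).\tag{2}$$

Both languages have NFAs whose states are pairs of a letter and a state of $\mathcal N_\psi$. Tree edges read a letter, and self-edges are $\varepsilon$-moves. For $E_c$ we add an initial state, from which a named letter $b$ leads to $(b,p)$ if $\mathcal N_\psi$ can reach $p$ on a path from $w$ that ends with a jump to $b$. This is a reachability question on the same pairs. The NFAs are therefore computable in polynomial time. For a CQ atom over OWL 2 EL, they can also be produced in space polynomial in $\mathcal K$.

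**Arbitrary atoms.** We use the standard analysis of pushdown reachability (Caucal 1992; Bouajjani, Esparza, and Maler 1997). Regard $w\in W$ as a stack with its top on the right. A pushdown system of polynomial size, whose moves push a letter, pop a letter, or only change the state, simulates $\mathcal N_\psi$ on the base edges as follows.

- It inspects the top letter by popping it and pushing it back, which suffices for self-edges.
- It follows a tree edge by a push, and an inverse tree edge by a pop.
- It follows a jump to $b$ by popping up to and including the named letter, and pushing $b$.
- It follows an inverse $R$-jump by popping a named letter $b$ and pushing a word of some $W_c$ with $R(c,b)\in J$.

For a control state $k$, let $X_k$ contain the words $u$ with $(p,u)\to^*(k,\varepsilon)$ for an initial state $p$ of $\mathcal N_\psi$. Let $X'_k$ contain the words $u'$ with $(k,\varepsilon)\to^*(p',u')$ for a final state $p'$. Cut a run at a point where the stack is lowest. For $w\in W$, this shows that $(w,w')\in\psi^{\mathcal U}$ iff $w=yu$ and $w'=yu'$ for some $y$, $k$, $u\in X_k$, and $u'\in X'_k$. Hence $\psi^{\mathcal U}$ is the union of the wedges
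$$(\{\varepsilon\},X_k\cap W,X'_k)\quad\text{and}\quad(W_c,\{u\in X_k\mid cu\text{ is legal}\},X'_k).$$

The pairs with $(k_1,\varepsilon)\to^*(k_2,\varepsilon)$ are computable in polynomial time by saturation. Taking them as $\varepsilon$-moves and the pushes as reading moves gives an NFA for $X'_k$. Using the pops instead gives an NFA for the reversal of $X_k$. ∎

## B Proof of Proposition 5

### B.1 Soundness

Let $\mathcal I$ be a finite model of $\mathcal K$. For each $\alpha=(A\sqsubseteq\exists R.A')$, let $\mathsf{succ}_\alpha$ map each element of $A^{\mathcal I}$ to an $R$-successor in $A'^{\mathcal I}$. Put $Z_a=\{a^{\mathcal I}\}$ and $Z_{o_\alpha}=\mathsf{succ}_\alpha(A^{\mathcal I})$. Each rule of $\mathsf D_{\mathcal K}$ preserves the following properties of derived facts.

- $\top(c)$ implies $Z_c\ne\emptyset$, and $c\approx c'$ implies $Z_c=Z_{c'}$.
- $B(c)$ implies $Z_c\subseteq B^{\mathcal I}$.
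- $R(c,c')$ implies that each element of $Z_c$ has an $R$-successor in $Z_{c'}$.
- $\mathsf{Self}_R(c)$ implies that each element of $Z_c$ has an $R$-loop.

The rule for type 2 uses that $Z_c$ is nonempty, and the rule for $R(a,a)$ uses that $Z_a$ is a singleton. The other rules are immediate. In particular, if $J$ contains a fact $\bot(c)$, then no such $\mathcal I$ exists.

Form a machine on the domain of $\mathcal I$ and a fresh state $s_0$. Let $s_0\cdot a=a^{\mathcal I}$, let $d\cdot o_\alpha=\mathsf{succ}_\alpha(d)$ where this is defined, and choose the other transitions arbitrarily. By induction, $s_0\cdot w\in Z_c$ for $w\in W_c$. By the properties above, $w\mapsto s_0\cdot w$ preserves concepts and base edges, so it is a homomorphism from $\mathcal U$ to $\mathcal I$.

Suppose that the machine satisfies a pattern for $\mathcal K$ and $q$ through $\pi$. The edges $r\to x$ ensure that $\pi$ respects individuals and unary atoms. For an atom $\psi(x,x')$, we have $\pi(x)=s_0\cdot yu$ and $\pi(x')=s_0\cdot yu'$ with $(yu,yu')\in\psi^{\mathcal U}$. Thus $\pi$ is a match of $q$ in $\mathcal I$.

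### B.2 Completeness

Assume that $J$ contains no fact $\bot(c)$ and that no pattern for $\mathcal K$ and $q$ is inevitable. There are finitely many patterns, and a product of machines satisfies a pattern only if each factor does. Hence one machine $M$ satisfies none of them.

We build a countermodel by filtration, as in modal logic. For $w\in W$, let $\mathsf{Out}(w)$ contain $(\psi,p,s)$ if $\psi$ occurs in $q$ and some path of base edges, from $w$ to a word $w'$ with $s_0\cdot w'=s$, takes $\mathcal N_\psi$ from $p$ to a final state. Define
$$\delta(w)=(s_0\cdot w,\ \text{the last letter of }w,\ |w|\bmod2,\ \mathsf{Out}(w)).$$
Let $\mathcal I$ have the finite domain $\delta(W)$. Its individuals, concepts, and base edges are the images of those of $\mathcal U$, and its roles are closed under the inclusions.

We check that $\mathcal I$ is a model of $\mathcal K$. The last letter defines a homomorphism from $\mathcal I$ to $J$ that also reflects concepts, so types 1 and 3 hold. Type 2 holds because the only word of $W$ ending in a named letter $a$ is $a$ itself. The base edges satisfy the ABox and types 4 and 5, and type 7 holds by construction.

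For type 6, let $S$ be simple and consider an $S$-loop at an element with last letter $c$. This loop comes from a base edge with a role $S'\sqsubseteq^*S$. By parity, that edge is not the image of a tree edge. So it is the image of a self-edge or of a jump $S'(b,b)$, and in both cases $\mathsf{Self}_S(c)\in J$.

We claim that, if a path of base edges of $\mathcal I$ from $\delta(w)$ to $\delta(w'')$ takes $\mathcal N_\psi$ from $p$ to a final state, then $(\psi,p,s_0\cdot w'')\in\mathsf{Out}(w)$. This is clear for the empty path. Otherwise, the first step is the image of a step of $\mathcal U$ from some $w_1$ with $\delta(w_1)=\delta(w)$ to some $w_2$, and it takes $p$ to some $p_2$. By induction, $(\psi,p_2,s_0\cdot w'')\in\mathsf{Out}(w_2)$. Hence $(\psi,p,s_0\cdot w'')\in\mathsf{Out}(w_1)=\mathsf{Out}(w)$.

Suppose that $q$ has a match $x\mapsto\delta(w_x)$ in $\mathcal I$. Put $\pi(r)=s_0$ and $\pi(x)=s_0\cdot w_x$. For each atom $\psi(x,x')$, the claim gives a word $w'$ with $(w_x,w')\in\psi^{\mathcal U}$ and $s_0\cdot w'=\pi(x')$. Choose a wedge that contains this pair, say as $(yu,yu')$, and put $\pi(v_\psi)=s_0\cdot y$. Then $M$ satisfies the resulting pattern, which is a contradiction. ∎

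## C Proof of Theorem 8

### C.1 Soundness

We let a labelled path act on the states of a machine through its label. A map $\theta$ from edges to paths extends to paths by concatenation.

**Lemma 12.** *Let $G$ be a nested graph all of whose vertices are reachable from $v$, and let $N\ge3$. There are a closed path $\Omega(G,v)$ at $v$ and paths $\theta(e)=e\beta_e$, where $\beta_e$ is a closed path in a cell guarded by $e$, with the following property. For each labelling of $G$, each machine with exponent $N$, and each state $s$, some map $\pi$ satisfies*
$$\pi(v)=s\cdot\Omega(G,v)\quad\text{and}\quad\pi(e^-)\cdot\theta(e)=\pi(e^+)\ \text{ for all }e.$$
*These paths are given by expressions that depend only on $G$ and $v$, and that are built from edges by concatenation and by raising closed paths to the powers $N$ and $N-1$.*

*Proof.* We use induction on the number of edges. The claim is trivial if there are none.

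Suppose that $G$ is not strongly connected. Its components form a tree rooted at the component $C_0$ of $v$, and each has fewer edges than $G$. Apply the induction hypothesis to $(C_0,v)$, and to $(C,e^+)$ for each edge $e$ entering a component $C$. Put $\Omega(G,v)=\Omega(C_0,v)$ and $\theta(e)=e\,\Omega(C,e^+)$. Define $\pi$ on $C_0$ from the state $s$. Then proceed down the tree, defining $\pi$ on $C$ from the state $\pi(e^-)\cdot e$.

Suppose that $G$ is strongly connected, with closing edge $f$. All vertices are reachable from $f^+$ in $G-f$. The induction hypothesis gives $\Omega'=\Omega(G-f,f^+)$ and defines $\theta$ on $G-f$. In $G-f$, choose a path $\rho$ from $f^+$ to $f^-$ and a path $\rho'$ from $f^+$ to $v$. In $G$, choose a path $\lambda$ from $v$ to $f^+$. Put
$$\kappa=\theta(\rho)\,f\,\Omega',\qquad\theta(f)=f\,\Omega'\,\kappa^{N-1},\qquad\Omega(G,v)=\lambda\,\kappa^N\,\theta(\rho').$$
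Since $\kappa$ ends with $\Omega'$, the state $s\cdot\lambda\kappa^N$ has the form $s'\cdot\Omega'$. The induction hypothesis thus gives a map $\pi$ for $G-f$ with $\pi(f^+)=s\cdot\lambda\kappa^N$. Then $\pi(v)=\pi(f^+)\cdot\theta(\rho')=s\cdot\Omega(G,v)$, and
$$\pi(f^-)\cdot\theta(f)=\pi(f^+)\cdot\theta(\rho)f\,\Omega'\kappa^{N-1}=s\cdot\lambda\kappa^N\kappa^N=\pi(f^+).\qquad∎$$

Now take an $h$-skeleton and a machine. By (S3), all vertices are reachable from $r$, so Lemma 12 applies with $v=r$ and $s=s_0$. By (S2), $\pi(r)=s_0$. For each edge $e$ of $\mathcal P$, the path $\theta(\gamma_e)$ leads from $\pi(e^-)$ to $\pi(e^+)$. By (S1), its label has the same image under $h$ as the label of $\gamma_e$, so it is in $L_e$. Hence the machine satisfies $\mathcal P$.

### C.2 Completeness

We treat all machines at once by passing to the *free profinite monoid* $F$ over $\Gamma$. This is a compact monoid in which $\Gamma^*$ is dense, and to which each morphism from $\Gamma^*$ onto a finite monoid extends continuously. A product in $F$ equals $\varepsilon$ only if all of its factors do. Prefixes, suffixes, and factors are defined as for words. We use three known facts.

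- **(F1)** If $xu=x'u'$, then some $t\in F$ satisfies $xt=x'$ and $u=tu'$, or satisfies $x't=x$ and $u'=tu$ (Almeida and Costa 2017, Corollary 4.5).
- **(F2)** If $xu=x$, then $uu=u$ (Henckell, Rhodes, and Steinberg 2010, Corollary 4.2; this goes back to Le Saëc, Pin, and Weil 1991).
- **(F3)** If $tu$ is a factor of $u$, then $tu$ is a suffix of $u$. This is the stability of compact monoids (see Rhodes and Steinberg 2009).

A *valued graph* has a value $\xi_v\in F$ for each vertex and a value $u_e\in F$ for each edge, such that $\xi_{e^-}u_e=\xi_{e^+}$. We write $u_\beta$ for the product along a path $\beta$. The next lemma is a standard compactness argument.

**Lemma 13.** *An inevitable pattern can be made into a valued graph in which $\xi_r=\varepsilon$ and each $u_e$ is in the closure of $L_e$.*

*Proof.* For a morphism $g$ onto a finite monoid, consider the tuples of values that satisfy the two stated conditions and $g(\xi_{e^-}u_e)=g(\xi_{e^+})$ for all $e$. They form a closed set. This set is nonempty, because $g(\Gamma^*)$ is a machine under right multiplication. Any finitely many of these sets intersect, as the product morphism shows. By compactness, they all do. ∎

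Let $C$ be a strongly connected subgraph of a valued graph. An edge $e$ *dominates* $C$ if $e^+$ is in $C$ and the value of each edge of $C$ is a factor of $u_e$.

**Lemma 14.** *(a) If $C$ has edges, then one of them dominates $C$. (b) If $e$ dominates $C$ and $\beta$ is a closed path in $C$ at $e^+$, then $u_eu_\beta=u_e$.*

*Proof.* Let $\beta$ be a nonempty closed path in $C$, and put $z=u_\beta$. By (F2), $zz=z$. If $z$ is a factor of a product $xu$, then $xu=(yz)(zy')$ for some $y$ and $y'$, so (F1) shows that $z$ is a factor of $x$ or of $u$. By induction, $z$ is a factor of the value of one edge of $\beta$. Taking a path $\beta$ through all edges of $C$ proves (a).

For (b) we may assume that $\beta$ is nonempty, so $z$ is a factor of $u_e$. Apply (F1) to $\xi_{e^-}u_e=\xi_{e^+}z$. Either $z$ is a suffix of $u_e$, or $z=tu_e$. In the second case $z$ is again a suffix of $u_e$, by (F3). Since $zz=z$, we obtain $u_ez=u_e$. ∎

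We now rearrange valued graphs by a form of Nielsen transformation, which plays the part of the fork rule. Let $\rho$ be a path from $v$ to $e^+$ that avoids $e$, and suppose that $u_e=tu_\rho$ and $\xi_{e^-}t=\xi_v$. To *slide $e$ along $\rho$* is to give $e$ the new target $v$ and the new value $t$. The result is a valued graph, and we note three properties.

- The new value of $e$ is a prefix of the old one.
- Replacing $e$ by $e\rho$ turns each old path into a new path with the same endpoints and value. In particular, reachability can only grow.
- By (F1), of two distinct edges with the same target, one can be slid along the other.

**Lemma 15.** *Each valued graph can be transformed by slides into a nested graph in which each guard dominates its cell. The number of slides, and the lengths of the paths that they use, are bounded by a function of the size of the graph.*

*Proof.* We use induction on the number of edges. We first apply the following two steps for as long as possible, giving priority to the first.

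*Step 1: an edge $e$ enters a component $C$ but does not dominate it.* Choose a shortest closed path $e_1\dots e_k$ at $e^+$ that traverses all edges of $C$. Slide $e$ along $e_k$, then along $e_{k-1}$, and so on, while this is possible. We cannot complete all $k$ slides, since $u_{e_1}\cdots u_{e_k}$ would then be a suffix of the original value of $e$. So we stop at an edge $e_i$ that has the same target as $e$, and we slide $e_i$ along $e$. Now $e^-$ is reachable from $e_i^-$. It was not reachable before, because $e$ entered $C$.

*Step 2: distinct edges $e$ and $e'$ enter a component $C$.* Since Step 1 does not apply, $e'$ dominates $C$. In $C$, choose a shortest path $\rho$ from $e^+$ to $e'^+$ and a path $\lambda$ back. Lemma 14(b) gives $u_{e'}=(u_{e'}u_\lambda)u_\rho$, so we can slide $e'$ along $\rho$. Both edges now have the same target, and we slide one along the other. Its new target lies outside $C$ and reaches $C$.

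Step 1 enlarges the reachability relation. Step 2 either enlarges it, or preserves it and decreases the sum, over all edges $e$, of the number of vertices that reach $e^+$. So the process stops after boundedly many steps. Each component is then entered by at most one edge, and this edge dominates it.

Next, in each component $C$ that has edges, choose a dominating edge $f$ by Lemma 14(a) and make it the closing edge. Apply the induction hypothesis to $C-f$. The resulting slides change only edges of $C-f$ and keep their targets in $C$, so the components and their entering edges stay the same. Values are replaced only by prefixes, so $f$ and the entering edge still dominate $C$. ∎

Let $\mathcal P$ be inevitable. Apply Lemmas 13 and 15, and replace each final value $u_e$ by a word $w_e$ with $h(w_e)=h(u_e)$, choosing $\varepsilon$ if $u_e=\varepsilon$. Lemma 14(b) gives (S1). Each closed path at $r$ has value $\varepsilon$ because $\xi_r=\varepsilon$, and this gives (S2). Each edge $e$ of $\mathcal P$ has become a path $\gamma_e$ whose value lies in the closure of $L_e$. The image of that value is in $h(L_e)$, which gives (S3). This proves Theorem 8. ∎

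By Lemma 15 and (F2), the skeleton just constructed also has the following property.

- **(S4)** The lengths of the paths $\gamma_e$ are bounded by a function of $m$, and $h$ maps the label of each closed path to an idempotent.

## D Proof of Theorem 9

**Lemma 16.** *Inevitability is decidable in polynomial space. For patterns with a fixed number of edges, it is decidable in nondeterministic logarithmic space.*

*Proof.* Eliminate $\varepsilon$-moves, and let $h(w)$ be the relation that $w$ induces on the states of the disjoint union of the NFAs. It has polynomial size.

For the first claim, guess a nested graph and a relation for each edge, taking the identity in the component of $r$. Verify that each relation is in $h(\Gamma^*)$ by guessing a word letter by letter. A path that witnesses (S3), or a path that violates (S1), can be guessed edge by edge while storing only the current vertex and relation. By Savitch's theorem, all of this takes polynomial space.

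For the second claim, associate with each expression $E$ of the kind in Lemma 12 a relation $[E]$ on states. Put $[e]=h(w_e)$, and interpret concatenation by composition and the empty path by the identity. Let $[E^N]$ and $[E^{N-1}]$ both contain $(p,p')$ iff some $p''$ satisfies
$$(p,p''),\ (p'',p''),\ (p'',p')\in[E].$$
By induction, $[E]\subseteq h(w_E)$ for every $N\ge3$. Equality holds under (S4). Indeed, if $(p,p')$ belongs to an idempotent relation, then the relation has arbitrarily long paths from $p$ to $p'$. A long path repeats an inner state $p''$, and transitivity gives the three pairs.

It follows that $\mathcal P$ is inevitable iff there are a nested graph with $m$ edges on its vertices, paths $\gamma_e$ from $e^-$ to $e^+$ within the bound of (S4), and a labelling satisfying (S2), such that each $[\theta(\gamma_e)]$ connects an initial and a final state of the NFA for $L_e$. Sufficiency follows from Lemma 12, and necessity follows from (S1)–(S4).

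For fixed $m$, there are finitely many choices of the graph and the paths, so the expressions have bounded size. Guess all intermediate states required by the definition of $[\,\cdot\,]$. This leaves boundedly many requirements $(p,p')\in h(w_e)$. For each $e$, check them together by guessing $w_e$ letter by letter. ∎

**Claims 1, 2, and 4.** A pattern for $\mathcal K$ and $q$ has exponential size in general and polynomial size for $\mathcal{ELHO}^s$. The first part of Lemma 16 thus gives claim 1 and the first half of claim 2.

If $q$ is fixed, then so is the number of edges. For a fixed CQ, the patterns given by (2) can be produced in polynomial space. We run the logarithmic-space procedure on them, recomputing its input on demand, which gives the second half of claim 2. Under the assumptions of claim 4, there are polynomially many patterns and all are computable in polynomial time, so the same procedure gives polynomial time.

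**Claim 3.** Write $u\sim u'$ if both words are illegal, or if both are legal and agree on their first letter, their last letter, their set of letters, and the minimum of their length and 2. This is a congruence of finite index. Let $h$ be its quotient morphism.

The morphism $h$ recognises $\{\varepsilon\}$ and all unions of sets $W_c$. It remains to consider $D_c$ and $E_c$ for an atom with role $R$. By (1), $L(R)$ is closed under taking nonempty subsequences, so self-edges can be dropped from any accepted path that has another edge. This gives two descriptions.

- A nonempty word $u$ is in $D_c$ iff $cu$ is legal and the roles of the letters of $u$ form a word in $L(R)$.
- A word $bu\in W$ with $u\neq\varepsilon$ is in $E_c$ iff there is a transitive $P\sqsubseteq^*R$ such that $P(c,b)\in J$ and the role of each letter of $u$ is a subrole of $P$.

By (1), both conditions are invariant under $\sim$. Words of length at most 1 form singleton classes. Hence $h$ recognises all languages of the pattern.

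Each class contains a word of length at most $(|\Gamma|+1)^2$. For an illegal word, take an illegal factor of length 2. In a legal word, mark the last position and the first occurrence of each letter. Whenever a letter occurs twice between consecutive marks, delete the part after its first occurrence there, up to and including the second.

We can therefore guess the labels $w_e$ explicitly. Condition (S2) is immediate, and (S3) is a nonemptiness test for the product of two NFAs. For (S1), consider the language $\{u\mid w_eu\sim w_e\}$. It is $\Gamma^*$ if $w_e$ is illegal, and it is $\{\varepsilon\}$ if $|w_e|\le1$. Otherwise, it contains the words $u$ over the letters of $w_e$ for which $w_eu$ is legal and has the same last letter as $w_e$. In each case it has a deterministic automaton with at most $|\Gamma|+1$ states. The labels of the closed paths of a cell at $e^+$ are recognised by a polynomial NFA, so the required inclusion can be tested in polynomial time. There are polynomially many cells, which completes the proof. ∎

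## E Proofs of Theorems 10 and 11

A *circuit* over an alphabet $\Sigma$ is a regular expression whose subexpressions may be shared. Its size is that of the resulting directed acyclic graph.

**Lemma 17.** *Given circuits for languages $L_i\subseteq\Sigma^+$, one can construct in polynomial time a KB with roles $P_i$, whose TBox contains only regular role inclusions and axioms $\top\sqsubseteq\exists R.\top$, with the following property. A CQ over the $P_i$ without individuals is finitely entailed iff it holds in every machine over $\Sigma$, where $P_i(s,s')$ means that $s\cdot w=s'$ for some $w\in L_i$.*

*Proof.* Remove the empty word node by node, so that the circuits use only letters, $\emptyset$, union, concatenation, and the operator $^+$. Regard each letter as a role, and introduce a role $R$ for each other node. A union gives inclusions $R_1\sqsubseteq R$ and $R_2\sqsubseteq R$. A concatenation gives $R_1\circ R_2\sqsubseteq R$. The operator $^+$ gives $R_1\sqsubseteq R$ and $R\circ R\sqsubseteq R$. These inclusions are regular, and the role $P_i$ of the $i$-th output node satisfies $L(P_i)\cap\Sigma^*=L_i$.

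Add $\top\sqsubseteq\exists\sigma.\top$ for each $\sigma\in\Sigma$, and the assertion $\top(a)$. Closing a machine under the inclusions gives a finite model that interprets the $P_i$ as stated. Conversely, each finite model contains such a model, obtained by choosing one $\sigma$-successor for each element and each $\sigma$. ∎

The next lemma is due to Geffert, Mereghetti, and Palano (2010). We recall the argument.

**Lemma 18.** *Given a pushdown automaton and a bound on its stack height in unary, one can construct in polynomial time a circuit for its language.*

*Proof.* Assume that pushes and pops read no input and that accepting runs end with an empty stack. Let $K_j(p,p')$ be the language of the runs from $p$ to $p'$ that begin and end with an empty stack and have height at most $j$. This is the language of the paths from $p$ to $p'$ in a graph on the states. The graph contains the moves that leave the stack unchanged. If $j>0$, it also has an edge from $p_1$ to $p_4$ labelled $K_{j-1}(p_2,p_3)$ for each push from $p_1$ to $p_2$ and matching pop from $p_3$ to $p_4$. Kleene's algorithm, with shared subexpressions, adds polynomially many nodes for each $j$. ∎

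Circuits are closed under reversal, so the automaton may also read from right to left.

### E.1 Proof of Theorem 10

We reduce from exponential corridor tiling, which is ExpSpace-complete (see van Emde Boas 1997). An instance consists of a number $n\ge1$ in unary, a set $\mathbb T$ of tiles, horizontal and vertical compatibility relations, and two distinguished tiles. The question is whether there is a compatible array of tiles, with $2^n$ columns and any positive number of rows, that begins with the first distinguished tile and ends with the second.

**Encoding of arrays.** We write a row as a complete binary tree, using brackets $\langle_j^b$ and $\rangle_j^b$ for $1\le j\le n$ and $b\in\{0,1\}$. Let
$$\mathsf{Row}_{n+1}=\mathbb T,\qquad\mathsf{Row}_j=\langle_j^0\ \mathsf{Row}_{j+1}\ \rangle_j^0\ \langle_j^1\ \mathsf{Row}_{j+1}\ \rangle_j^1,\qquad\mathsf{Blk}=\mathsf{Row}_1^+ .$$
The words of $\mathsf{Blk}$ are *blocks*, and they encode exactly the arrays with $2^n$ columns. In each row, the tile of column $\mathbf b=b_1\dots b_n$ is the one enclosed by $\langle_j^{b_j}$ and $\rangle_j^{b_j}$ for all $j$. A block is *$\mathbf b$-correct* if it has the required first and last tiles, is horizontally compatible, and is vertically compatible in column $\mathbf b$. The instance has a solution iff some block is $\mathbf b$-correct for all $\mathbf b$.

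**The inner loops.** The alphabet $\Sigma$ consists of the tiles, the brackets, and *separators* $\#_0,\dots,\#_{n+1}$. For $0\le i\le n$, let
$$L_i=\#_i\,\mathsf{Blk}\,\big((\#_0\cup\dots\cup\#_i)\,\mathsf{Blk}\big)^* .$$
These languages have polynomial circuits. For a word $z$, define $\mathsf{addr}(z)\in\{0,1\}^n$ as follows: its $j$-th bit is 1 iff $z$ has a separator of index at least $j$ and the leftmost such separator is $\#_j$.

**The outer loop.** The language $L_{n+1}$ is defined by a pushdown automaton of stack height $n$ that reads from right to left. Whenever it is about to read a block after having read a suffix $z$, its stack holds $\mathsf{addr}(z)$, with the first bit on top. To maintain this, it starts with $0^n$. On $\#_i$ with $1\le i\le n$, it replaces the top $i$ bits by $0^{i-1}1$. On $\#_{n+1}$ it resets all bits, and on $\#_0$ it leaves the stack unchanged.

While reading a block with $\mathbf b$ on the stack, the automaton tests that the block is $\mathbf b$-correct. Its finite control checks the two distinguished tiles and horizontal compatibility. In each row it also does the following.

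1. For $j=1,\dots,n$, it pops $b_j$ and moves left past the next bracket $\rangle_j^{b_j}$.
2. It reads the next letter, which is the tile of column $\mathbf b$. It checks this tile against the one remembered from the previously read row of the block, if there is one.
3. For $j=n,\dots,1$, it moves left past the next opening bracket with lower index $j$ and pushes its upper index. That bracket is $\langle_j^{b_j}$, so the stack is restored.

It accepts if all tests succeed and the leftmost letter of the input is $\#_{n+1}$. By Lemma 18, $L_{n+1}$ has a polynomial circuit. Let $\mathcal K$ be the KB of Lemma 17, and let
$$q=\exists x.\ \bigwedge_{i=0}^{n+1}P_i(x,x).$$

**A solution implies entailment.** Let the block $v$ be $\mathbf b$-correct for all $\mathbf b$, and take a machine with exponent $N$. Put $z_{-1}=\varepsilon$ and $z_i=(\#_i\,v\,z_{i-1})^N$ for $0\le i\le n+1$. Then $z_i\in L_i$ for all $i$. For $i=n+1$, this holds because every block of $z_{n+1}$ is $v$. Each $z_i$ is an $N$-th power and a suffix of $z_{n+1}$. So the state $s=s_0\cdot z_{n+1}$ satisfies $s\cdot z_i=s$ for all $i$, and $q$ holds.

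**Entailment implies a solution.** Suppose that $q$ holds in every machine. Then it holds among the states reachable from $s_0$. Hence the pattern with an edge $r\to x$ labelled $\Sigma^*$ and loops at $x$ labelled $L_0,\dots,L_{n+1}$ is inevitable. Lemma 13 gives a profinite word $\xi$, and a profinite word $u_i$ in the closure of each $L_i$, with $\xi u_i=\xi$.

Let $i\le n$. By (F1), one of $u_i$ and $u_{n+1}$ is a suffix of the other. The letter $\#_{n+1}$ occurs in all words of $L_{n+1}$ and in no word of $L_i$. Applying the morphism that records whether this letter occurs, we see that $u_{n+1}$ is not a suffix of $u_i$. So $u_i$ is a suffix of $u_{n+1}$, and (F2) gives $u_{n+1}u_i=u_{n+1}$.

Let $h$ recognise all $L_i$, and choose words $w_i\in L_i$ with $h(w_i)=h(u_i)$. Then
$$w_{n+1}\,\{w_0,\dots,w_n\}^*\subseteq L_{n+1}.$$
Let $v$ be the last block of $w_0$. For any $\mathbf b\in\{0,1\}^n$, put $z=w_1^{b_1}\cdots w_n^{b_n}$. Each $w_i$ begins with $\#_i$ and has no separator of larger index, so $\mathsf{addr}(z)=\mathbf b$. The automaton accepts $w_{n+1}w_0z$. The suffix $w_0z$ consists of separators and blocks, so the automaton reads $v$ with $\mathbf b$ on its stack. Hence $v$ is $\mathbf b$-correct. Since $v$ does not depend on $\mathbf b$, it encodes a solution. ∎

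### E.2 Proof of Theorem 11

For claim 1, let $L_1,\dots,L_k$ be regular languages that do not use the letter $\#$. Consider the query that asks for elements $x$ and $y$ connected by a path in $\#L_i$ for each $i$. If the $L_i$ have a common word, then the query holds in every machine. Otherwise, it fails in the product of deterministic automata for the $L_i$ in which $\#$ resets to the initial state, because $y$ would be a reachable state at which all automata accept.

Nonemptiness of intersection is PSpace-hard for lists of finite automata (Kozen 1977). Placing the automata in the query, over the TBox with the axioms $\top\sqsubseteq\exists\sigma.\top$, gives the first half of the claim. The problem is also PSpace-hard for two non-recursive context-free grammars (Nederhof and Satta 2004). Such grammars are circuits, so Lemma 17 gives the second half with the fixed query $\exists x,y.\,P_1(x,y)\wedge P_2(x,y)$.

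Claim 2 holds already for the empty TBox, where the problem is to evaluate a CQ over the ABox. Claim 3 follows from the PTime-hardness of instance checking for a fixed $\mathcal{EL}$ TBox (Calvanese et al. 2006), since finite and classical entailment coincide for such queries by the finite model property of $\mathcal{ALC}$. ∎
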